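\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bR{{\mathbb R}}
\def\calG{{\mathcal G}}
\def\calT{{\mathcal T}}
\def\Iabs{{\mathcal I}_{\rm abs}}
\def\Irv{{\mathcal I}_{\rm RV}}
\def\ri{{\mathrm i}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{Realized volatility and the leverage correlation of Heston SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Realized volatilities discard the signs of returns. We ask how much information on the leverage correlation $\rho$ of the Heston model survives this loss.

Let prices be sampled with step $\delta$ on $[0,T]$, and let $\alpha>1$ be the Feller ratio. For stationary volatility and $\rho\ne0$, we prove that the Fisher information on $\rho$ in the whole sequence of absolute returns has exact order $T\delta^{1/2}$ if $\alpha>3/2$, and $T\delta^{\alpha-1}$ if $\alpha<3/2$. The joint law of these data becomes independent of $\rho$ in total variation if and only if this quantity tends to zero. In particular, this happens on every bounded time interval.

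The upper bound comes from a cancellation: a change of $\rho$ is nearly a conjugation of the hidden volatility dynamics by a third order differential operator. For $\alpha>3/2$, what remains is a fourth cumulant in the increments of realized volatilities, which gives a rate optimal estimator of $|\rho|$.
\end{abstract}

\section{Introduction}

In the Heston model \cite{Heston}, the noises driving returns and squared volatilities have a correlation $\rho$, called leverage. The volatility is hidden, and inference often relies on realized volatilities, computed from $J$ squared returns in windows of length $\eps$. Azencott, Ren and Timofeyev \cite{ART} studied moment estimators built from such data and the choice of $J$. They reported that their simulations of realized volatilities gave practically the same results for $\rho=0$, $0.3$ and $0.7$. Is this a feature of the few moments they computed, or is \emph{every} function of the realized volatilities insensitive to $\rho$? How long must one observe before leverage becomes visible without the signs of returns?

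Earlier results concern particular statistics. Meddahi \cite{Meddahi} computed the contribution of leverage to the variance of the realized volatility error, and Veraart \cite{Veraart} computed cumulants in L\'evy driven models. Leverage does not alter the central limit theorem for realized volatility \cite{BNS}, nor for power and bipower variations of even functions \cite{BGJPS}. Closest in spirit is the contiguity theorem of Mykland and Zhang \cite{MZ}, where leverage enters a likelihood ratio through odd Hermite polynomials of the returns. These results do not bound the distance between the joint laws of all absolute returns for two values of $\rho$, and we know of no earlier estimate of the corresponding Fisher information. When signs are retained, leverage can be estimated on a fixed interval with error $\delta^{1/4}$, where $\delta=\eps/J$ is the sampling step \cite{WM}.

We show that without signs the information \emph{decreases} to zero with $\delta$. If the Feller ratio exceeds $3/2$, its exact order on $[0,T]$ is $T\sqrt\delta$, and this order is attained by realized volatilities whenever $J=O(1/\eps)$. For smaller Feller ratios, the approaches of the volatility to zero carry more information, and we find the exact order there too. The upper bound holds for all functions of the absolute returns at once. Thus, on a bounded interval, any limit law for such a function which has been proved for $\rho=0$ holds for all $|\rho|<1$.

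Section \ref{s:model} sets the notation. In Section \ref{s:initial} we bound derivatives with respect to the initial volatility. The cancellation is established in Section \ref{s:step}, and gives the main result, Theorem \ref{t:upper}, in Section \ref{s:upper}. Section \ref{s:lower} contains the matching lower bounds. Section \ref{s:threshold} draws consequences for testing, estimation and partition sizes. A Fourier estimate is deferred to the Appendix.

\section{The Heston model and unsigned observations}\label{s:model}

\subsection{The joint SDEs and the observable data}
Consider
\[
dR_t=\mu\,dt+\sqrt{V_t}\,dZ_t,\qquad
dV_t=\kappa(\theta-V_t)\,dt+\gamma\sqrt{V_t}\,dB_t,
\]
where $Z=\rho B+\bar\rho\beta$, $\bar\rho=(1-\rho^2)^{1/2}$, and $B,\beta$ are independent Brownian motions. We fix $\mu\in\bR$ and $\kappa,\theta,\gamma>0$ satisfying the Feller condition
\[
\alpha=2\kappa\theta/\gamma^2>1 .
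\]
The initial value $V_0$ is either a positive constant or has the stationary law. We take $|\rho|\le\rho_*<1$.

Prices are sampled with step $\delta$ up to time $T=n\delta\ge1$. The \emph{absolute returns} are $|R_{i\delta}-R_{(i-1)\delta}|$, $1\le i\le n$. They determine all the \emph{realized volatilities}
\[
Y^\eps_t=\frac1\eps\sum_{i=0}^{J-1}(R_{t-i\delta}-R_{t-(i+1)\delta})^2,\qquad \eps=J\delta,\quad t\in\delta\mathbb Z\cap[\eps,T].
\]
Throughout, $\delta$ is sufficiently small. Positive constants $c,C$ may depend on the fixed parameters, on $\rho_*$ and on a fixed $V_0$, but not on $\delta$ or $T$. We write $\sd(f)=\|f-\bE f\|_2$.

\subsection{Rescaling and standard formulas}
Put $X_t=V_{\delta t}/(\gamma^2\delta)$ and replace $R_t$ by $R_{\delta t}/(\gamma\delta)$. With rescaled Brownian motions,
\[
dR_t=b\,dt+\sqrt{X_t}\,dZ_t,\qquad dX_t=(a-kX_t)\,dt+\sqrt{X_t}\,dB_t,
\]
where $a=\alpha/2$, $b=\mu/\gamma$ and $k=\kappa\delta\le1$. From now on $r_i=R_i-R_{i-1}$, the filtration is $\calG_t$, and a subscript $x$ on $\bE$, $\bP$ or $\sd$ means $X_0=x$.

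For imaginary $\zeta$ and $\Re p\le0$, the affine formula \cite{Heston} reads $\bE_xe^{\zeta r_1+pX_1}=e^{\Phi_1+x\Psi_1}$, where
\begin{equation}\label{ric}
\dot\Psi=\tfrac12(\Psi^2+2\rho\zeta\Psi+\zeta^2)-k\Psi,\qquad \dot\Phi=a\Psi+b\zeta,\qquad \Psi_0=p,\quad\Phi_0=0,
\end{equation}
and $\Re\Psi_t\le0$. The generator does not increase the degree of polynomials when $R$ has degree $1/2$ and $X$ has degree $1$. Hence the $\bE_x$-expectation of a polynomial of degree $d$ in the $r_i^2$ and $X_i$ is a polynomial of degree at most $d$ in $x$. We also have
\begin{equation}\label{lapX}
\bE_xe^{-\lambda X_t}=(1+\lambda s_t)^{-\alpha}\exp\Big(-\frac{\lambda xe^{-kt}}{1+\lambda s_t}\Big),\qquad s_t=\frac{1-e^{-kt}}{2k},
\end{equation}
and, by the Burkholder--Davis--Gundy (BDG) inequality,
\begin{equation}\label{incr}
\|X_t-x\|_q\le C_q(t+ktx+\sqrt{tx})\quad\text{under }\bP_x,\quad t\le1/k .
\end{equation}
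The stationary law of $X$ is Gamma with shape $\alpha$ and rate $2k$. The stationary process is reversible with spectral gap $k$, so the autocovariance $K$ of any square integrable function of $X_t$ satisfies
\begin{equation}\label{gap}
0\le K(t+s)\le e^{-ks}K(t).
\end{equation}

Let $I_i=\int_{i-1}^iX_t\,dt$. Then $\bE_xe^{-\lambda I_1}=\exp(-xv_1-a\int_0^1v_tdt)$, with $\dot v=\lambda-kv-v^2/2$ and $v_0=0$. The function $v$ increases, and $\dot v\ge\lambda/2$ while $v\le\frac14\min(\lambda,\sqrt\lambda)$. This gives the first bound below, and integration against $\lambda^{q-1}d\lambda$ gives the second:
\begin{equation}\label{lapI}
\bE_xe^{-\lambda I_1}\le e^{-(x+a)\min(\lambda,\sqrt\lambda)/8},\qquad
\|I_1^{-1}\|_q\le C_q\big((x+a)^{-1}+(x+a)^{-2}\big).
\end{equation}
Formulas \eqref{ric} and \eqref{lapI} remain valid for $k=0$. They also hold for $a=0$, when $X$ is absorbed at zero.

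\subsection{Fisher information}
With $M_i=\int_{i-1}^i\sqrt X\,dB$, we can write
\begin{equation}\label{gauss}
r_i=b+\rho M_i+\bar\rho\sqrt{I_i}\,G_i,
\end{equation}
where, given $X$, the $G_i$ are independent standard normal variables. The law of $X$ does not involve $\rho$. Hence, for measurable $f(r_1,\dots,r_n)$ of polynomial growth,
\[
\partial_\rho\bE f=\bE\Big[f\sum_{i=1}^n\sigma_i\Big],\qquad
\sigma_i=\frac{G_iM_i}{\bar\rho\sqrt{I_i}}-\frac{\rho\,(G_i^2-1)}{\bar\rho^2}.
\]
By BDG and \eqref{lapI}, $\|\sigma_1\|_4\le C$ under every $\bP_x$. The score of a statistic is the conditional expectation of $\sum\sigma_i$ given that statistic. Its Fisher information is therefore
\begin{equation}\label{var}
\mathcal I(\rho)=\sup_f\ |\partial_\rho\bE f|^2/\Var f,
\end{equation}
where $f$ runs over any $L^2$-dense space of functions of the statistic with polynomial growth. We write $\Iabs$ for the absolute returns, and $\Irv$ for the series $Y^\eps_\eps,Y^\eps_{2\eps},\dots$ computed on adjacent windows in $[0,T]$. Clearly $\Irv\le\Iabs$.

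\section{Dependence on the initial volatility}\label{s:initial}

Let $\Xi_m=(r_1,\dots,r_m,X_m)$. Denote by $\calT_m$ the span of the functions $\exp(\sum\zeta_ir_i+pX_m)$ with imaginary $\zeta_i$ and $\Re p\le0$. The next proof uses a localized Bismut formula in the manner of Thalmaier \cite{Thal}, together with the additivity of square root diffusions \cite{SW}.

\begin{proposition}\label{p:smooth}
Let $y>0$, $m\ge1$ and $\omega^2=1/(my)+m/y^2$. For each $j\ge1$ there is a function $W_j$ of $\Xi_m$, centered under $\bP_y$, such that
\[
\|W_j\|_4\le j!\,(C\omega)^j\qquad\text{and}\qquad\partial_y^j\bE_yf=\bE_y[fW_j]\quad\text{for all }f\in\calT_m .
\]
Consequently $g(y')=\bE_{y'}f$ satisfies, for $|y'-y|\le c/\omega$ and $j\geq 1$,
\begin{equation}\label{harnack}
|g(y')-g(y)|\le\sd_y(f),\qquad |g^{(j)}(y')|\le C_j\,\omega^j\sd_y(f).
\end{equation}
\end{proposition}

\begin{proof}
We start with $a=b=0$ and $j=1$. Let $\tau$ be the absorption time, and set
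\[
e_t=\exp\Big(-\frac{kt}2-2\int_0^t\frac{ds}{X_s}\Big),\qquad
\ell_t=\Big(1-\frac tm\Big)e_t,\qquad h_t=\frac{e_t}m+\frac{17\,\ell_t}{8X_t}.
\]
All expressions containing $e_t$ are set to zero for $t\ge\tau$. Let $U=e^2X^s$ with $s=\pm1$. For $1\le q\le6$, the drift of $U^q$ is
\[
U^q\Big[-(1+s)qk+\frac{sq(sq-1)/2-4q}{X}\Big]\le-\frac{U^q}X .
\]
By localization, $\bE U_t^q\le U_0^q$ and $\bE[\int_t^\infty U^q/X\mid\calG_t]\le U_t^q$. The tail integral $\mathcal A_t=\int_t^\infty U/X$ satisfies $\mathcal A_t^q=q\int_t^\infty\mathcal A^{q-1}U/X$. Induction on $q$ then gives
\begin{equation}\label{energy}
\bE[\mathcal A_t^q\mid\calG_t]\le q!\,U_t^q,\qquad q=1,\dots,6 .
\end{equation}

Let $f$ be a single exponential, and put $\zeta_t=\zeta_i$ on $(i-1,i]$. Then $F_t=\bE[f\mid\calG_t]$ equals $\exp(\int_0^t\zeta\,dR+\psi_tX_t)$, where $\psi$ solves the Riccati equation \eqref{ric} backwards in time, and $dF=F\sqrt X(\zeta\,dZ+\psi\,dB)$. Put $N=\psi\sqrt XF$, so that $N_0=\sqrt y\,\partial_y\bE_yf$. By It\^o's formula, the drift of $\ell N$ before $\tau$ is
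\[
-hN-\tfrac12\,\ell\,\zeta\,(\zeta+\rho\psi)\sqrt XF .
\]
Moreover $\ell N$ is dominated by $\sup|\psi|\sup_{t\le m}\sqrt{X_t}$ and tends to zero at $\tau\wedge m$. Write $B=\rho Z+\bar\rho B'$ with $B'$ independent of $Z$. Since $d\langle F,B'\rangle=\bar\rho N\,dt$ and $d\langle F,Z\rangle=(\zeta+\rho\psi)\sqrt XF\,dt$, we obtain
\[
N_0=\frac1{\bar\rho}\,\bE\Big[f\int_0^mh\,dB'\Big]+\frac12\sum_{i=1}^m\bE[\zeta_ifL_i],\qquad L_i=\int_{i-1}^i\ell\,dZ .
\]
Given $B$, the pairs $(G_i,L_i)$ are independent and Gaussian. Gaussian integration by parts gives $\bE[\zeta_ifL_i]=\bE[f\Gamma_i]$, where
\[
\Gamma_i=\frac{G_iL_i-\bE[G_iL_i\mid B]}{\bar\rho\sqrt{I_i}}\,\one_{\tau>i-1}.
\]
Conditionally on $\calG_{i-1}$, BDG and \eqref{energy} with $s=1$ bound $\|L_i\|_{12}$ by $Ce_{i-1}\min(1,X_{i-1}^{1/2})$, while \eqref{lapI} bounds $\|I_i^{-1/2}\|_{12}$ by $C(X_{i-1}^{-1/2}+X_{i-1}^{-1})$. Therefore
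\[
\|\Gamma_i\|_4\le C\|e_{i-1}X_{i-1}^{-1/2}\|_4\le Cy^{-1/2}.
\]
Given $B$, the $\Gamma_i$ are independent and centered, so $\|\sum\Gamma_i\|_4^2\le Cm/y$. Also \eqref{energy} with $s=-1$ gives $\|\int h\,dB'\|_4^2\le C(1/m+1/y)$. Dividing by $\sqrt y$ and conditioning on $\Xi_m$ yields $W_1$.

In general, \eqref{ric} shows that $\Xi_m$ is distributed as a sum of $j+1$ independent vectors. One has parameters $(a,b)$ and starts at $0$. The other $j$ have parameters $(0,0)$ and start at $y/j$, and their first order weights have $L^4$ norm at most $Cj\omega$. Let $W_j$ be the conditional expectation of the product of these $j$ weights given the sum. For exponential $f$, independence gives $\bE_y[fW_j]=\psi_0^j\,\bE_yf=\partial_y^j\bE_yf$. Also $\|W_j\|_4\le(Cj\omega)^j\le j!(3C\omega)^j$.

Finally, $g$ is entire, and its Taylor series at $y$ gives \eqref{harnack}.
\end{proof}

\section{One-step effect of the correlation}\label{s:step}

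\subsection{A third order corrector}
For a function $g(r,y)$, put $Pg(x)=\bE_xg(r_1,X_1)$. Introduce the following operators in the volatility variable:
\[
A=\frac{2\rho}3\,y^2\partial_y^3+(\rho+b)\,y\,\partial_y^2,\qquad A_+=\one_{y\ge1}A .
\]
We shall see that, on functions even in $r$, the derivative $\partial_\rho P$ is close to the commutator $AP-PA$. Define the defects
\[
\Lambda^0_xg=(\partial_\rho P-AP+PA)g\,(x),\qquad \Lambda_xg=(\partial_\rho P-A_+P+PA_+)g\,(x).
\]

Fix $x$, and set $\eta=x^{-1/2}$ and $\varkappa=kx$. Let $\Sigma(z,D)$ be the value of $\Lambda_x^0$ on $e^{\eta zr+\eta D(y-x)}$. In \eqref{ric} take $\zeta=\eta z$ and $\Psi_t=\eta D+\eta^2u_t$. With $Q(z,D)=z^2+2\rho zD+D^2$,
\begin{equation}\label{ueq}
\dot u=\tfrac12Q(z,D+\eta u)-\varkappa\eta(D+\eta u),\qquad u_0=0 .
\end{equation}
The expectation of our exponential is $e^\Theta$, where $\Theta=u_1+\eta bz+\eta a\int_0^1(D+\eta u_t)dt$. Differentiation in the starting point multiplies it by $\Psi_1$. Inserting a factor $X_1$ acts on it as $x(1+\eta\partial_D)$. Hence, with $u=u_1$,
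\begin{equation}\label{symbol}
\begin{split}
e^{-\Theta}\Sigma=\Theta_\rho&-\frac{2\rho}3\big[3D^2u+3\eta Du^2+\eta^2u^3-2D^3\Theta_D-\eta D^3(\Theta_D^2+\Theta_{DD})\big]\\
&-(\rho+b)\big[2\eta Du+\eta^2u^2-\eta D^2\Theta_D\big].
\end{split}
\end{equation}
For fixed $\varkappa$, this is analytic at $\eta=0$.

\begin{lemma}\label{l:cancel}
For fixed $\varkappa$, the even part in $z$ of $\Sigma$ contains only monomials $D^j\eta^l$ with $j+2l\ge4$. At $z=\eta=0$ one has $\Sigma=\frac\rho3D^4e^{D^2/2}$.
\end{lemma}

\begin{proof}
Equation \eqref{ueq} gives $u=\frac12Q+\eta[\frac14(D+\rho z)Q-\varkappa D]+O(\eta^2)$. Write $\equiv$ for equality modulo monomials with $j+2l\ge4$. Then $\Theta_\rho\equiv zD+\frac14\eta z^3+\rho\eta z^2D$. The two brackets in \eqref{symbol} reduce to
\[
\tfrac32z^2D^2+\rho zD^3+\tfrac34\eta z^4D\qquad\text{and}\qquad\eta z^2D .
\]
So the odd and even parts in $z$ of $e^{-\Theta}\Sigma$ are
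\[
\mathsf O\equiv zD+\tfrac14\eta z^3-\tfrac23\rho^2zD^3,\qquad
\mathsf E\equiv-\big(\rho z^2D^2+\tfrac12\rho\eta z^4D+b\eta z^2D\big).
\]
The odd part of $\Theta$ is $\Theta^o\equiv\rho zD+\eta(\frac14\rho z^3+bz)$. Up to the factor $e^{\Theta-\Theta^o}$, the even part of $\Sigma$ is
\[
\mathsf E\cosh\Theta^o+\mathsf O\sinh\Theta^o\equiv\mathsf E+\mathsf O\,\Theta^o\equiv0 .
\]
At $z=\eta=0$ we have $u=\Theta=D^2/2$, and \eqref{symbol} gives the last assertion.
\end{proof}

\subsection{$L^2$ bound for the defect}
Take $W_2,W_3$ from Proposition \ref{p:smooth} with $m=1$ and $y=x$, and set
\[
w=\sigma_1-\one_{x\ge1}\big(\tfrac{2\rho}3x^2W_3+(\rho+b)xW_2\big).
\]
Then, for $g\in\calT_1$,
\begin{equation}\label{repr}
\Lambda_xg=\bE_x\big[w\,g(r_1,X_1)+A_+g(r_1,X_1)\big],\qquad\|w\|_4\le C(1+x)^{1/2}.
\end{equation}
For $x\ge1$, the same formula with $A$ in place of $A_+$ represents $\Lambda^0_x$. For $0\le j\le5$ define
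\[
w_j=\eta^j\big[w\,(X_1-x)^j+\big(A(\cdot-x)^j\big)(X_1)\big].
\]

\begin{lemma}\label{l:llt}
If $x$ is large and $1+\varkappa\le x^{1/8}$, then under $\bP_x$
\[
\|w_j\|_3\le C/\eta,\qquad\big\|\,\bE_x[w_j\mid|r_1|]\,\big\|_2\le C(1+\varkappa)^2\,\eta^{2-\lfloor j/2\rfloor}.
\]
\end{lemma}

This follows from Lemma \ref{l:cancel} by Fourier inversion. The details are in Appendix \ref{s:app}.

\begin{proposition}\label{p:step}
Let $x>0$ and $\frac12\sqrt{1+x}\le m\le\sqrt{1+x}$. Let $f\in\calT_{m+1}$ be even in its first variable, and put $g(r,y)=\bE_yf(r,\Xi_m)$. Then
\[
|\Lambda_xg|\le C\,\frac{(1+kx)^{18}}{1+x}\,\sd_x(f).
\]
\end{proposition}

\begin{proof}
Since $\Lambda_x$ annihilates constants, assume $\bE_xf=0$ and $\sd_x(f)=1$. Put $v(r,y)=\sd_yf(r,\Xi_m)$. By the Markov property, $g(r_1,X_1)$ and $v(r_1,X_1)$ have $L^2$ norms at most $1$. For $y\ge1$ we have $\omega^2\le2m/y$, so Proposition \ref{p:smooth} gives
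\begin{equation}\label{crude}
|A_+g(r,y)|\le Cm^{3/2}y^{1/2}v(r,y).
\end{equation}
With \eqref{repr}, this yields $|\Lambda_xg|\le C(1+x)^{5/4}$. That bound is sufficient unless $x$ is large and $1+\varkappa\le x^{1/8}$, which we now assume.

By \eqref{incr}, $\|X_1-x\|_q\le C_q\sqrt x$ for all $q$. Let
\[
\mathcal W=\{y:|y-x|\le x^{2/3}\},\qquad
\mathcal S=\big\{r:\bP_x(X_1\in\mathcal W\mid|r_1|=|r|)\ge\tfrac12\big\},
\]
and $\Omega=\{r_1\in\mathcal S,\ X_1\in\mathcal W\}$. Then $\bP_x(\Omega^c)\le3\,\bP_x(X_1\notin\mathcal W)$, which decays faster than any power of $x$. On $\mathcal W$ we have $\omega\asymp x^{-3/4}$. Thus, for $y,y'\in\mathcal W$ and $j\ge1$, \eqref{harnack} gives
\begin{equation}\label{window}
|g(r,y')|\le|g(r,y)|+v(r,y),\qquad|\partial_y^jg(r,y')|\le C_jx^{-3j/4}v(r,y).
\end{equation}
The functions $g_j(r)=\one_{\mathcal S}(r)\,\eta^{-j}\partial_y^jg(r,x)/j!$ are even. The definition of $\mathcal S$, and \eqref{window} with $y'=x$ and $y=X_1$, show that
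\[
\|g_j(r_1)\|_2^2\le2\,\bE_x\big[|g_j(r_1)|^2\one_{X_1\in\mathcal W}\big]\le C\eta^{j}.
\]

Let $\tilde g=g-\sum_{j\le5}g_j(r)\eta^j(y-x)^j$. On $\Omega$, Taylor's formula and \eqref{window} give
\[
|\partial_y^l\tilde g(r_1,X_1)|\le Cx^{-9/2}|X_1-x|^{6-l}\,v(r_1,X_1),\qquad l\le3 .
\]
Hence $\bE_x[|w\tilde g+A\tilde g|\one_\Omega]\le C/x$ by H\"older's inequality. The contributions of $wg$, $A_+g$ and $g_jw_j$ on $\Omega^c$ decay faster than any power of $x$, by H\"older's inequality, \eqref{crude} and the bounds on $\|w\|_4$ and $\|w_j\|_3$. Therefore
\[
\Lambda_xg=\sum_{j=0}^5\bE_x[g_j(r_1)w_j]+O(1/x).
\]
Since $g_j$ is even, we may condition $w_j$ on $|r_1|$. By Lemma \ref{l:llt}, each term is at most
\[
C(1+\varkappa)^2\eta^{j/2+2-\lfloor j/2\rfloor}\le C(1+\varkappa)^2/x .\qedhere
\]
\end{proof}

\section{Upper bound for the information in absolute returns}\label{s:upper}

Let $\mathcal L_\rho$ be the joint law of the $n$ absolute returns, and define
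\[
\iota(\delta)=\begin{cases}\delta^{1/2}&\text{if }\alpha>3/2,\\ \delta^{1/2}\log^2(1/\delta)&\text{if }\alpha=3/2,\\ \delta^{\alpha-1}&\text{if }1<\alpha<3/2.\end{cases}
\]

\begin{theorem}\label{t:upper}
For fixed or stationary $V_0$, all $T\ge1$ and all $\rho,\rho'\in[-\rho_*,\rho_*]$,
\[
\Iabs(\rho)\le C\,T\iota(\delta),\qquad
\|\mathcal L_\rho-\mathcal L_{\rho'}\|_{TV}\le C\,|\rho-\rho'|\sqrt{T\iota(\delta)} .
\]
The same bounds hold for any family of realized volatilities on the sampling grid, whatever the lengths and overlaps of their windows.
\end{theorem}

\begin{proof}
Let $f(r_1,\dots,r_n)$ be a linear combination of products of cosines. These functions are dense in $L^2(\mathcal L_\rho)$. Write $\bE[f\mid\calG_i]=F_i(r_1,\dots,r_i;X_i)$, with $F_i=f$ for $i\ge n$. Operators act on the last return and the volatility, the earlier returns being frozen, so that $F_i=PF_{i+1}$.

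The product rule gives $\partial_\rho\bE f=\sum_{i<n}\bE[(\partial_\rho P)F_{i+1}(X_i)]$. The commutators telescope, and $A_+F_n=0$ because $f$ does not involve the volatility. Thus
\begin{equation}\label{tele}
\partial_\rho\bE f=\bE[A_+F_0(X_0)]+\sum_{i=0}^{n-1}\bE[\Lambda_{X_i}F_{i+1}].
\end{equation}
Proposition \ref{p:smooth} with $m=\lceil\sqrt y\,\rceil$ gives $|A_+F_0(y)|\le Cy^{-1/4}\sd_y(f)$. As $\bE X_0^{-1/2}\le Ck^{1/2}$, the first term is at most $Ck^{1/4}\sd(f)$.

Split the other terms according to the events $\Omega_{il}=\{4^l\le1+X_i<4^{l+1}\}$, $l\ge0$. All moments of $kX_i=\kappa V_{i\delta}/\gamma^2$ are bounded uniformly in $i$ and $\delta$. Also $\bE e^{-\lambda X_i}\le C(k/\lambda)^\alpha$. This is immediate in the stationary case, and follows for fixed $V_0$ from \eqref{lapX} and $e^{-s}\le C(1+s)^{-\alpha}$. Hence
\[
\bE\big[(1+kX_i)^{36}\one_{\Omega_{il}}\big]\le C\min\big(1,(k4^l)^\alpha\big).
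\]
On $\Omega_{il}$, apply Proposition \ref{p:step} conditionally on $\calG_i$, with $m=2^l$:
\[
|\Lambda_{X_i}F_{i+1}|\le C\,4^{-l}(1+kX_i)^{18}\,\bE\big[|F_{i+m+1}-F_i|^2\mid\calG_i\big]^{1/2}.
\]
Orthogonality of martingale increments gives $\sum_i\bE|F_{i+m+1}-F_i|^2\le2^{l+1}\Var f$. By the Cauchy--Schwarz inequality, the sum in \eqref{tele} is at most
\[
C\sqrt n\,\sd(f)\sum_{l\ge0}2^{-3l/2}\min\big(1,k^{\alpha/2}2^{l\alpha}\big).
\]
The series has order $k^{3/4}$, $k^{3/4}\log(1/k)$ or $k^{\alpha/2}$ in the three cases defining $\iota$. Since $n=T/\delta$ and $T\ge1$, \eqref{var} gives the bound on $\Iabs$.

Applying \eqref{var} to indicator functions and integrating in $\rho$ gives the total variation bound. Both quantities can only decrease when the data are replaced by a function of the data.
\end{proof}

\section{Observable statistics attaining the bound}\label{s:lower}

In this section and the next, the volatility is stationary. We fix a nondegenerate compact interval $\mathcal R\subset[-\rho_*,\rho_*]\setminus\{0\}$ and a number $L$. Constants may depend on both.

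\subsection{Fourth moments of realized volatility increments}
Assume $J\eps\le L$, that is, $J^2\delta\le L$. Let $m$ be the least multiple of $J$ with $m\ge\delta^{-1/2}$, so that $m\asymp k^{-1/2}$. Let $\chi^1_t$ equal $-1$ for $1\le t\le m$, equal $1$ for $m<t\le2m$, and vanish otherwise. Put $\chi^2_t=\chi^1_{t-2m}$ and
\[
\Delta_\nu=m^{-5/2}\sum_t\chi^\nu_tr_t^2\quad(\nu=1,2),\qquad S=\Delta_1^4-3\Delta_1^2\Delta_2^2 .
\]
Let $\bar S$ be the average of the $N=\lfloor n/(4m)\rfloor$ copies of $S$ computed on consecutive blocks of $4m$ returns. It is a function of the realized volatilities on adjacent windows.

\begin{theorem}\label{t:four}
Let $J\eps\le L$. Uniformly in $|\rho|\le\rho_*$,
\[
\partial_\rho\bE\bar S=\frac{16}5\,\rho\,m^{-5}\,\bE X_0^2+O(m^{-3/2}),\qquad\Var\bar S\le C/N,
\]
where $\bE X_0^2\asymp m^4$. Consequently $\Iabs(\rho)\ge\Irv(\rho)\ge c\,T\delta^{1/2}$ for $\rho\in\mathcal R$.
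\end{theorem}

\begin{proof}
The variables $r_t^2-I_t-b^2$ are martingale differences. Thus \eqref{incr} and BDG give, under $\bP_x$ and for any weights $|\chi_t|\le1$,
\begin{equation}\label{block}
\sup_{t\le4m}\|X_t-x\|_q\le C_qm^{3/2}\Big(1+\frac x{m^2}\Big),\qquad
\Big\|\sum_{t\le4m}\chi_t(r_t^2-x)\Big\|_q\le C_qm^{5/2}\Big(1+\frac x{m^2}\Big).
\end{equation}
Put $d^\nu_i=\sum_{t>i}\chi_t^\nu$. Then $d_i^1=\min(i,2m-i)_+$ and $d^1_id^2_i=0$.

\emph{Conditional expectations.} Write $\bE[S\mid\calG_i]=F_i(r_1,\dots,r_i;X_i)$. Given $X_i=y$, decompose
\[
\Delta_\nu=\Pi_\nu+m^{-5/2}\sum_{t>i}\chi_t^\nu(r_t^2-y),\qquad
\Pi_\nu=m^{-5/2}\Big(\sum_{t\le i}\chi^\nu_tr_t^2+d_i^\nu y\Big).
\]
The joint moments of order at most $4$ of the second summands are polynomials in $y$ of degree at most $4$. By \eqref{block} they are bounded on $[m^2,2m^2]$. So $F_i$ is a polynomial in $\Pi_1,\Pi_2,y/m^2$ with bounded degree and coefficients. At $r_i=0$ and $y=X_{i-1}$, the $\Pi_\nu$ are bounded in every $L^q$, by \eqref{block} and $\sum_t\chi_t^\nu=0$. It follows that
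\[
F_i=\sum_{l+j\le4}\phi^i_{lj}\;r_i^{2l}\,(y-X_{i-1})^j,\qquad\|\phi^i_{lj}\|_2\le Cm^{-5l/2-3j/2},
\]
with $\calG_{i-1}$-measurable coefficients.

The coefficient $\phi^i_{04}=\lim_{y\to\infty}y^{-4}F_i$ is deterministic. Under $\bP_y$, as $y\to\infty$, the $r_t/\sqrt y$ with $t\le4m$ converge, with all moments, to independent centered normal variables of variances $1+O(km)$. Thus $m^{5/2}\Delta_\nu/y$ has a limit $d_i^\nu+O(\sqrt m)$, the error being measured in $L^4$. We get
\[
\phi^i_{04}=m^{-10}\big((d_i^1)^4+O(m^{7/2})\big),\qquad\sum_{i=1}^{4m}\phi^i_{04}=\tfrac25m^{-5}+O(m^{-11/2}).
\]

\emph{The mean.} Let
\[
\lambda_{lj}(x)=\Lambda_x^0[r^{2l}(y-x)^j]=x^{l+j/2}\,\partial_z^{2l}\partial_D^j\Sigma(0,0).
\]
Identity \eqref{tele} also holds for polynomials with $A$ and $\Lambda^0$, so
\[
\partial_\rho\bE S=\bE[AF_0(X_0)]+\sum_{i=1}^{4m}\sum_{l+j\le4}\bE\big[\phi^i_{lj}\lambda_{lj}(X_{i-1})\big].
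\]
The first term is $O(m^{-2})$, since $F_0$ is a polynomial in $y/m^2$ with bounded coefficients.

Each $\lambda_{lj}$ is a polynomial in $x$ whose coefficients are entire in $k$, and $\lambda_{00}=\lambda_{01}=0$. Substitute $k=\varkappa/x$, so that only integer powers of $x$ occur. By Lemma \ref{l:cancel}, a monomial $k^tx^s$ can be present only if $s-t\le l-2+\max(j,1)$. With the last assertion of that lemma, this gives
\[
|\lambda_{lj}(x)|\le C(1+kx)^C(1+x)^{l-2+\max(j,1)},\qquad
|\lambda_{04}(x)-8\rho x^2|\le C(1+kx)^C(1+x).
\]
Every term with $(l,j)\ne(0,4)$ is therefore $O(m^{-5/2})$ for each $i$. Summing the terms with $(l,j)=(0,4)$ proves the formula for the mean.

\emph{The variance.} Work under $\bP_x$ with $x\in[m^2,2m^2]$, and measure errors in $L^4$. By \eqref{block}, $\sqrt{X_t}-\sqrt x=O(\sqrt m)$ in every $L^q$. Hence $I_t=x+\sqrt xB_{t-1}+O(m)$, and the martingale differences $r_t^2-I_t-b^2-x((Z_t-Z_{t-1})^2-1)$ are $O(m^{3/2})$. So $\Delta_\nu=\hat\Delta_\nu+O(m^{-1/2})$, where
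\[
\hat\Delta_\nu=m^{-5/2}\sum_t\Big[\chi_t^\nu x\big((Z_t-Z_{t-1})^2-1\big)+d^\nu_t\sqrt x\,(B_t-B_{t-1})\Big].
\]
The variables $\hat\Delta_1,\hat\Delta_2$ are independent with the same law. Each is a sum of $2m$ independent centered terms of size $O(m^{-1/2})$. Thus $\bE_x[\hat\Delta_1^4-3\hat\Delta_1^2\hat\Delta_2^2]$ is the fourth cumulant of $\hat\Delta_1$, which is $O(1/m)$.

It follows that $F_0=O(m^{-1/2})$ on $[m^2,2m^2]$. Since $F_0$ has degree at most $4$, we get $\bE F_0(X_0)^2\le C/m$. Now $N\bar S-\sum_{j<N}F_0(X_{4mj})$ is a sum of martingale differences, and has variance at most $CN$. By \eqref{gap}, the subtracted sum has variance at most $CN/(km^2)\le CN$.

Finally, \eqref{var} gives $\Irv\ge cN/m^2\asymp T\delta^{1/2}$ on $\mathcal R$.
\end{proof}

\noindent\textbf{Remark.} Suppose $m=J$, so that $J\asymp1/\eps$. In the original units, Theorem \ref{t:four} says that leverage increases the expectation of
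\[
(Y^\eps_{2\eps}-Y^\eps_\eps)^4-3(Y^\eps_{2\eps}-Y^\eps_\eps)^2(Y^\eps_{4\eps}-Y^\eps_{3\eps})^2
\]
by $\frac85\rho^2\gamma^4\,\bE[V_0^2]\,\eps^2/J+O(\eps^{7/2})$, although the law of $V$ does not depend on $\rho$.

\subsection{Runs of small returns}
When $\alpha<3/2$, it is better to count runs of very small returns. Let $h$ be a smooth real function on $\bR^4$, even in each coordinate, with compact support in $\{\xi_1\ne0\}$. Put $H(r)=\int h(\xi)e^{\ri\xi\cdot r}d\xi$. Let $\bar H$ be the average of $H$ over the $N=\lfloor n/4\rfloor$ consecutive blocks of four returns. It is a function of the absolute returns.

\begin{theorem}\label{t:small}
Let $1<\alpha<3/2$. Then $\Var\bar H\le C_hk^\alpha/N$. As $k\to0$, the function $\rho\mapsto(2k)^{-\alpha}\bE\bar H$ converges in $C^1[-\rho_*,\rho_*]$ to a limit $\mathcal H_h$. Given $\rho\ne0$, some $h$ has $\mathcal H_h'(\rho)\ne0$. Given $|\rho|\ne|\rho'|$, some $h$ has $\mathcal H_h(\rho)\ne\mathcal H_h(\rho')$. Consequently $\Iabs(\rho)\ge c\,T\delta^{\alpha-1}$ for $\rho\in\mathcal R$.
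\end{theorem}

\begin{proof}
Iterating \eqref{ric} gives $\bE_xe^{\ri\xi\cdot r}=e^{\Phi+x\Psi}$, with $\Phi,\Psi$ smooth in $(\xi,\rho,k)$. By \eqref{gauss} and \eqref{lapI}, $\Re\Psi\le-c$ on the support of $h$. Averaging over the Gamma law gives
\[
(2k)^{-\alpha}\bE H=\int h\,e^\Phi(2k-\Psi)^{-\alpha}d\xi,
\]
which converges in $C^1$ as $k\to0$.

At $k=0$ and $\xi=(t,0,0,0)$ with $t>0$, equation \eqref{ric} is solved explicitly. With $\Upsilon=\cosh(\bar\rho t/2)-\ri(\rho/\bar\rho)\sinh(\bar\rho t/2)$, one finds
\[
\Psi=-\frac{t\sinh(\bar\rho t/2)}{\bar\rho\,\Upsilon},\qquad e^\Phi=e^{\ri(b-a\rho)t}\,\Upsilon^{-\alpha}.
\]
As $h$ approaches equal point masses $1/2$ at $(\pm t,0,0,0)$, the function $\mathcal H_h$ therefore tends in $C^1$ to
\[
\cos\big((b-a\rho)t\big)\,\Big(\frac{t\sinh(\bar\rho t/2)}{\bar\rho}\Big)^{-\alpha}.
\]
For $\rho\ne0$, its derivative in $\rho$ is nonzero at any $t>0$ where the cosine equals $1$. Its exponential rate of decay in $t$ determines $|\rho|$. This proves both assertions on the choice of $h$.

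By \eqref{gauss}, the conditional density of $(r_1,\dots,r_4)$ given $X$ is at most $C\prod I_i^{-1/2}$. Since $H$ is square integrable and $\alpha<2$, H\"older's inequality and \eqref{lapI} give
\[
\bE H^2\le C\,\bE I_1^{-2}\le C\,\bE(1+X_0)^{-2}\le Ck^\alpha.
\]
Put $H_0(x)=\bE_xH$, so that $|H_0(x)|\le Ce^{-cx}$. The martingale sum $N\bar H-\sum_{j<N}H_0(X_{4j})$ has variance at most $CNk^\alpha$. By \eqref{lapX}, the autocovariance of $H_0(X_t)$ satisfies $K(t)\le Ck^\alpha(1+t)^{-\alpha}$ for $t\le1/k$. Using \eqref{gap} for larger $t$, we get
\[
\sum_{j\ge0}K(4j)\le C(k^\alpha+k^{2\alpha-1})\le Ck^\alpha.
\]
This proves the variance bound.

By compactness, finitely many functions $h$ suffice for all $\rho\in\mathcal R$. Then \eqref{var} gives $\Iabs\ge cNk^\alpha\asymp T\delta^{\alpha-1}$.
\end{proof}

\section{Detection thresholds and partition sizes}\label{s:threshold}

\begin{theorem}\label{t:final}
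Let the volatility be stationary and $\alpha\ne3/2$.
\begin{enumerate}
\item[(i)] Uniformly in $\rho\in\mathcal R$ and $T\ge1$, one has $\Iabs(\rho)\asymp T\iota(\delta)$.
\item[(ii)] Fix $|\rho|\ne|\rho'|$, and let $\delta\to0$ with $T=T(\delta)\ge1$. Then $\|\mathcal L_\rho-\mathcal L_{\rho'}\|_{TV}$ tends to $0$ if and only if $T\iota(\delta)\to0$. It tends to $1$ if $T\iota(\delta)\to\infty$.
\item[(iii)] If $\alpha>3/2$ and $J\eps\le L$, then (i) and (ii) also hold for the realized volatilities on adjacent windows. For either data set, with $\mu,\kappa,\theta,\gamma$ known,
\[
\inf_{\hat\rho}\ \sup_{\rho\in\mathcal R}\ \bE(\hat\rho-\rho)^2\asymp\min\Big(1,\frac1{T\sqrt\delta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The assertions on Fisher information combine Theorems \ref{t:upper}, \ref{t:four} and \ref{t:small}.

Suppose a statistic has variances $v,v'$ under two laws, and its two means differ by $d$. Center it at the midpoint of the means and apply the Cauchy--Schwarz inequality. This shows that the total variation distance is at least $d^2/(d^2+2v+2v')$. Using $\bar S$ or $\bar H$, we obtain the lower bound $cT\iota/(1+cT\iota)$, with $c$ depending on $\rho,\rho'$. Together with Theorem \ref{t:upper}, this proves the assertions on total variation.

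For estimation, choose $\hat\rho\in\mathcal R$ to minimize the distance between $\bar S$ and its expectation under $\hat\rho$. On $\mathcal R$ this expectation is monotone, with slope at least $c/m$ in absolute value. Thus $\bE(\hat\rho-\rho)^2\le C\min(1,m^2/N)$. Conversely, by Theorem \ref{t:upper}, two parameters at distance $c\min(1,(T\sqrt\delta)^{-1/2})$ give laws at total variation distance at most $1/2$. Le Cam's two point argument completes the proof.
\end{proof}

\noindent\textbf{Remarks.} The simulations of \cite{ART} have $\alpha=3.4$. On a fixed time interval, Theorem \ref{t:upper} shows that changing $\rho$ alters the probability of any event defined by realized volatilities by at most $C(\eps/J)^{1/4}$.

The estimation schemes of \cite{ART} use a horizon $T\asymp1/\eps$. For their recommended partition size $J\asymp\eps^{-2}$, one has $T\sqrt\delta\asymp\eps^{1/2}$. The law of any estimator built from realized volatilities on the sampling grid is then within $O(\eps^{1/4})$ of its law without leverage.

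Their cheaper choice $J\asymp1/\eps$ is exactly critical, since $T\sqrt\delta\asymp1$. The realized volatilities on all adjacent windows then retain a nonvanishing dependence on $\rho$, yet no function of the absolute returns estimates $\rho$ with vanishing maximal risk on $\mathcal R$.

\section{Conclusions}

At high frequency, almost all the information on leverage is lost with the signs of returns. A change of $\rho$ acts on unsigned data mainly through a commutator, whose contributions cancel along the trajectory. The remainder is visible in fourth moments of realized volatility increments when $\alpha>3/2$, and in runs of small returns when $\alpha<3/2$. Detecting leverage without signs thus requires an observation time of order $\delta^{-1/2}$ in the first case and $\delta^{1-\alpha}$ in the second.

Two refinements remain open. At $\alpha=3/2$, our upper and lower bounds differ by a factor $\log^2(1/\delta)$. For realized volatilities on adjacent windows, the upper bound always holds, but we have proved it sharp only when $\alpha>3/2$ and $J=O(1/\eps)$.

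\appendix
\section{Fourier inversion and Lemma \ref{l:llt}}\label{s:app}

The bound $\|w_j\|_3\le C/\eta$ follows from \eqref{incr}, \eqref{repr} and H\"older's inequality. For the second bound we use the classical method of Edgeworth expansions for densities \cite{BR}.

Let $q$ be the even part of the density of $\eta r_1$. Let $q_j$ be the even part of the density of the signed measure $\bE_x[w_j;\eta r_1\in\cdot\,]$. Then
\[
\bE_x[w_j\mid|r_1|]=(q_j/q)(\eta r_1).
\]
Differentiate the representation \eqref{repr} of $\Lambda_x^0$ along imaginary $D$. This shows that the Fourier transform $\hat q_j(\xi)$ is the even part of $\partial_D^j\Sigma(\ri\xi,0)$. Likewise $\hat q(\xi)$ is the even part of $e^{\Theta(\ri\xi,0)}$.

\emph{Frequencies $|\xi|\le x^{1/9}$.} Keep $\varkappa$ fixed, and allow complex values with $|D|\le2$, $|\rho|\le2$ and
\[
|\eta|\le\eta_0=c\,(1+\varkappa)^{-1}(1+|\xi|)^{-3}.
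\]
As long as $|u_t-tQ/2|\le1$, equation \eqref{ueq} gives $|\dot u-Q/2|\le Cc$. For small $c$, the solution therefore exists on $[0,1]$, is analytic in these variables, and satisfies $|\Theta-Q/2|\le2$. Also $\Re Q/2\le-\xi^2/2+4|\xi|+2$. By \eqref{symbol} and Cauchy's estimates, $\hat q$ and $\hat q_j$ are bounded by $Ce^{-\xi^2/4}$ on the disc $|\eta|\le\eta_0$.

At $\eta=x^{-1/2}$ we have $\eta/\eta_0\le Cx^{-1/24}$. So the Taylor expansions in $\eta$ up to a large fixed order $l_*$ have error $O(x^{-22}e^{-\xi^2/4})$. By \eqref{ueq}, the coefficient of $\eta^l$ is $e^{-\xi^2/2}$ times a polynomial in $(\xi,\rho,\varkappa)$ of degree at most $l$ in $\varkappa$. For $\hat q_j$, Lemma \ref{l:cancel} shows that this coefficient vanishes when $l<l_j=2-\lfloor j/2\rfloor$.

\emph{Frequencies $|\xi|>x^{1/9}$.} By \eqref{gauss} and \eqref{lapI},
\[
|e^{\Theta(\ri\xi,0)}|\le\bE_xe^{-\bar\rho^2\eta^2\xi^2I_1/2}\le e^{-c|\xi|}.
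\]
At $p=0$, \eqref{ric} and $\Re\Psi\le0$ give $|\Psi_t|\le|\zeta|^2/2$ on $[0,1]$. Each derivative of $\Psi$ in $(p,\rho)$ solves a linear equation whose coefficient $\Psi+\rho\zeta-k$ has nonpositive real part, and whose source is a polynomial in $\zeta$ and lower derivatives. By induction, $e^{-\Theta}\partial_D^j\Sigma$ is bounded at $(\ri\xi,0)$ by a polynomial in $x$ and $|\xi|$. These frequencies thus contribute less than any power of $1/x$ to the inversion integrals. The same is true for the Taylor polynomials.

\emph{Inversion.} With $\varphi$ the standard normal density, we obtain, uniformly in $t\in\bR$,
\[
q(t)=\varphi(t)\Big(1+\sum_{l=1}^{l_*}\eta^l\pi_l(t)\Big)+O(x^{-22}),\qquad
q_j(t)=\varphi(t)\sum_{l=l_j}^{l_*}\eta^l\pi_{jl}(t)+O(x^{-22}).
\]
The polynomials $\pi_l,\pi_{jl}$ have bounded degrees and coefficients of size $O((1+\varkappa)^l)$. Moreover $\int\varphi\pi_l=0$, because $\hat q(0)=1$.

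Let $\mathcal K=\{t:\varphi(t)\ge x^{-20}\}$. There $|t|\le C\sqrt{\log x}$, while $(1+\varkappa)\eta\le x^{-3/8}$. For large $x$ we thus have, on $\mathcal K$,
\[
q\ge\varphi/2,\qquad|q_j|\le C\big((1+\varkappa)\eta\big)^{l_j}(1+|t|)^C\varphi .
\]
Hence $\int_{\mathcal K}q_j^2/q\le C(1+\varkappa)^4\eta^{2l_j}$. Integrating the expansion of $q$ over $\mathcal K$ shows that $\bP_x(\eta r_1\notin\mathcal K)\le Cx^{-19}$. By H\"older's inequality,
\[
\int_{\mathcal K^c}q_j^2/q\le\|w_j\|_3^2\;\bP_x(\eta r_1\notin\mathcal K)^{1/3}\le Cx^{1-19/3}\le C\eta^4 .
\]
Adding the two bounds proves Lemma \ref{l:llt}. \qed

\end{document}
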